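# The minimax cost of high-dimensional biomarkers for the scale of a Weibull AFT model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the scale parameter of the Weibull accelerated failure time (AFT) model can be estimated from $n$ right-censored observations with $p$ covariates, $s$ of which are active. The linear predictor is bounded, the design is arbitrary, and $s\le p^\zeta$ with $\zeta<1/2$. Put $\rho=\min(s\log p,n)/\sqrt n$. In Gaussian regression, the parametric error is multiplied by $\rho$ when $\rho$ is large. We prove that in the Weibull model the factor is only $\log\rho/\log\log\rho$ if censoring is independent of the covariates, and we find the exact minimax constant. If censoring may depend on the covariates, the sharp factor is $\rho/\log\rho$. In the first case, an estimator that ignores all covariates has error $O(n^{-1/2}\log n/\log\log n)$ in every dimension. Without sparsity, it is asymptotically minimax when $p\ge n^2$. We also obtain the minimax rate for the conditional hazard ratio of a randomized treatment.

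## 1 Introduction

Genomic studies of survival record thousands of candidate biomarkers on a few hundred patients. Penalized Cox regression (Tibshirani, 1997) and its network-regularized versions (Sun et al., 2014) were developed for such data. Angelini et al. (2024) brought network penalties to the parametric Weibull AFT model with their method AFTNet.

The scale $\sigma$ has a special role in that model. It decides whether a patient's hazard rises or falls, it converts time ratios into hazard ratios, and it is the only source of nonconvexity in AFTNet. Angelini et al. bound the error of the joint penalized estimator by a quantity of order at least $\sqrt{s\log p/n}$. Their algorithm instead estimates $\sigma$ with no covariates, by an intercept-only Weibull fit, and then solves a convex problem. That fit is inconsistent (Section 2.1), but it raises two questions. Can the scale be learned before the biomarkers are? What does it cost not to know them?

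The literature on linear models suggests a high cost. With Gaussian errors and design, the optimal rate for the noise level is $n^{-1/2}+\min(s\log p/n,1)$ when $s\le p^\zeta$ (Sun and Zhang, 2012; Verzelen and Gassiat, 2018). Van de Geer et al. (2025) prove efficiency of a penalized scale estimator for non-Gaussian errors, including Gumbel errors. Their data are uncensored, and they require more sparsity than in the Gaussian case.

Ignoring the covariates leads instead to the Weibull mixture model of Heckman and Singer (1984). Hahn (1994) showed that its semiparametric information is singular. Honoré (1990) estimated the shape from the earliest failures, and Ishwaran (1996) obtained optimal polynomial rates under a moment condition on the mixing law. These results do not say how much is gained by observing high-dimensional covariates that determine the frailty.

We answer both questions. The table gives $\sqrt n$ times the minimax root mean squared error as $\rho\to\infty$. Here $a$ is the smallest allowed cumulative hazard at the end of the study, and $g$ is the smallest allowed probability of complete follow-up.

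| Model | Inflation factor |
|---|---|
| Gaussian linear regression (known) | of order $\rho$ |
| Weibull, censoring independent of covariates | $(1+o(1))\,(ag)^{-1/2}\log\rho/\log\log\rho$ |
| Weibull, censoring dependent on covariates | of order $\rho/\log\rho$ |

When $s\log p\ge n$, the two censoring assumptions thus separate an almost parametric rate from the rate $1/\log n$.

The proofs build on several earlier ideas. Our first estimating function is a variant of the projected scores of Waterman and Lindsay (1996). It is orthogonal to high order in the sense of Mackey et al. (2018), who, like Jin et al. (2025), exploit non-Gaussian noise. Bonhomme et al. (2024) give a general likelihood theory for a fixed order. Here the order must grow, and we find its exact price and show that no estimator avoids it. The link between polynomial approximation and least favorable mixtures comes from Lepski et al. (1999) and Cai and Low (2011). Second-moment bounds for sparse priors are used as in Ingster et al. (2010). Our second estimator uses balancing weights (Hirshberg and Wager, 2021), chosen predictably as in online debiasing (Deshpande et al., 2023).

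Section 2 describes the model. Section 3 contains the estimators and the theorems, Section 4 discusses computation, and Section 5 concludes. Four lemmas are proved in the Appendix.

## 2 Mathematical background

### 2.1 The Weibull AFT model

Let $(x_i,T_i,C_i)$, $i\le n$, be independent copies of $(x,T,C)$, where $x\in\mathbb R^p$ and
$$\log T=\beta_0+x^\top\beta+\sigma\varepsilon,\qquad P(\varepsilon>y\mid x)=\exp(-e^y).$$
The failure time $T$ and the censoring time $C$ are independent given $x$. The laws of $x$ and of $C$ given $x$ are unknown. We take the length of the study as the unit of time, so $0\le C\le1$; longer records can be truncated. We observe $x$, $\xi=\min(T,C)$ and $\delta=1\{T\le C\}$. Censoring is called *random* if $C$ is independent of $(x,T)$.

Write $k=1/\sigma$ for the shape, $(\gamma_0,\gamma)=-k(\beta_0,\beta)$, and $z=z(x)=\exp(\gamma_0+x^\top\gamma)$. Then
$$P(T>t\mid x)=\exp(-zt^k).$$
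With $Y(t)=1\{\xi\ge t\}$, the process $N(t)=\delta1\{\xi\le t\}$ has intensity $Y(t)zkt^{k-1}$.

The marginal hazard is $\bar z(t)kt^{k-1}$, where $\bar z(t)=E[z\mid T\ge t]$ is strictly decreasing unless $z$ is constant. Under random censoring, the limiting profile score of the intercept-only fit at the true $k$ is a weighted covariance of $\log t$ and $\bar z(t)$. It is negative whenever $z$ is not constant, so that fit is inconsistent.

Below, $P_n$ is the empirical measure and $\|U\|_{\rm rms}=(EU^2)^{1/2}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$.

### 2.2 An orthogonal score

The density of $v=T^k$ given $x$ is $ze^{-zv}$, which is analytic in $v$ for every $z$. An error in $k$ introduces a term in $\log v$. We therefore use the part of $\log v$ that is orthogonal to polynomials.

Let $L_j$ be the Legendre polynomials on $[0,1]$, normalized by $L_j(0)=1$. For $m\ge2$, set
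$$\varphi_m(v)=m\Big\{1+\log v+\sum_{j=1}^{m-1}\frac{2j+1}{j(j+1)}L_j(v)\Big\},\qquad \Phi_m(v)=\int_0^v\varphi_m .$$

## 3 Inference

Fix $0<a<b$, $0<g\le1$, $0<k_-<k_+$, $M\ge1$ and $0<\zeta<1/2$. The letters $K$ and $c$ denote positive constants that depend only on these. Every estimate of $k$ is projected onto $[k_-,k_+]$, and equals $k_+$ if its formula is undefined. We then put $\hat\sigma=1/\hat k$.

**Random censoring.** Let $\hat z(x)\ge0$ be a pilot for $z(x)$ built from independent data. The choice $\hat z\equiv0$ is allowed. Put $w=1\{\hat z\le b\}$, $N_w=\sum_iw_iN_i$ and $t_0=n^{-1/(4k_+)}$. Define
$$\tilde k=\frac{\log\{N_w(1)/N_w(t_0)\}}{\log(1/t_0)},\qquad I=\Big\{\kappa\in[k_-,k_+]:|\kappa-\tilde k|\le\frac{\log\{4(1+M)/g\}}{\log(1/t_0)}\Big\}.\tag{1}$$
Let $\hat G$ be the maximum of $g$ and the left-continuous Kaplan–Meier estimate of $G(t)=P(C\ge t)$. Our estimator is
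$$\hat k\in\operatorname*{argmin}_{\kappa\in I}|\Psi_n(\kappa)|,\qquad \Psi_n(\kappa)=\frac1n\sum_{i:\,\delta_i=1}\frac{w_i}{\hat G(\xi_i)}\,\varphi_m(\xi_i^\kappa)\exp(\hat z_i\xi_i^\kappa).\tag{2}$$

**Covariate-dependent censoring.** Let $\mathcal Z$ consist of the functions $\exp(\gamma_0'+x^\top\gamma')$ with $\|\gamma'\|_0\le s$, clipped to $[a,b]$. Take an independent pilot $\hat z\in\mathcal Z$. For each $t$, let $\omega(t)$ be the minimizer of least norm, over $\omega\in[1,e^b/g]^n$, of the convex function
$$D_t(\omega)=\sup_{z'\in\mathcal Z}\Big\{\Big|\frac1n\sum_i(\omega_iY_i(t)-1)\frac{z_i'}{\hat z_i}\Big|-P_n(z'-\hat z)^2\Big\}.$$
These weights balance the current risk set against the whole cohort. With $t_1=(2+\rho)^{-1/k_+}$, define
$$\hat A(t)=\frac1n\sum_i\int_0^t\frac{\omega_i(u)}{\hat z_i}\,dN_i(u),\qquad \hat k=\frac{\log\{\hat A(1)/\hat A(t_1)\}}{\log(1/t_1)}.\tag{3}$$

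### 3.1 Theoretical properties

**Assumption 3.1** *(Follow-up).* $P(C=1\mid x)\ge g$ almost surely.

**Assumption 3.2** *(Bounded shape).* $k_-\le k\le k_+$.

**Assumption 3.3** *(Sparse bounded predictor).* $\|\beta\|_0\le s$ and $a\le z(x)\le b$ almost surely.

The linear predictor is also bounded under the assumptions of Angelini et al. (2024). We impose no eigenvalue condition. Define
$$\mathcal R_{\rm dep}=\inf_{\hat\sigma}\sup E\log^2(\hat\sigma/\sigma),$$
where the infimum is over all estimators and the supremum is over all laws satisfying Assumptions 3.1–3.3. Define $\mathcal R_{\rm ran}$ in the same way, allowing only random censoring. Let
$$\rho=\frac{\min(s\log p,\,n)}{\sqrt n},\qquad m_*=\min\{m\ge1:m!\ge\rho\}.$$
By Stirling's formula, $m_*\sim\log\rho/\log\log\rho$ as $\rho\to\infty$.

**Theorem 1.** *Let $n\to\infty$, with $p\ge2$ and $1\le s\le p^\zeta$ depending arbitrarily on $n$. If $\rho$ is bounded, both risks are of order $1/n$. If $\rho\to\infty$, then*

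*(i)* $\displaystyle \mathcal R_{\rm ran}=\frac{1+o(1)}{agn}\Big(\frac{\log\rho}{\log\log\rho}\Big)^2$;

*(ii) for $g<1$,* $\displaystyle \mathcal R_{\rm dep}\asymp\frac1n\Big(\frac{\rho}{\log\rho}\Big)^2$.

*The upper bounds are attained by (2) and (3), respectively, with sample splitting.*

The upper bound in (i) follows from a finite-sample inequality that does not need Assumption 3.3.

**Theorem 2.** *Suppose that censoring is random and that Assumptions 3.1 and 3.2 hold. Fix $\hat z$ and put*
$$\mu=E[wz],\qquad B_m=\frac{E[wz|z-\hat z|^m]}{\mu\,m!},\qquad \eta=m^{-1/4}+\frac m{\log n}.$$
*Assume $\mu\ge n^{-1/2}$, $E[wz^2]\le M\mu$ and $P(T>1)\ge1/M$. There are $m_0\ge2$, $c_0>0$ and $K$, depending only on $b,g,M,k_\pm$, such that for $m_0\le m\le c_0\log n$ the estimator (2) satisfies*
$$\|\log(\hat\sigma/\sigma)\|_{\rm rms}\le(1+K\eta)\frac m{\sqrt{g\mu n}}+KmB_m .$$

Thus the noise grows linearly in the order $m$, while the bias carries the factor $1/m!$. Both proofs rest on the next four lemmas.

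**Lemma 1** *(Legendre residual). The function $\varphi_m$ is orthogonal to all polynomials of degree less than $m$, with $\|\varphi_m\|=1$ and $\langle\varphi_m,\log\rangle=1/m$. Moreover,*
$$\int_0^1v\varphi_m^2\le\frac1m,\qquad\int_0^1|\varphi_m|\le2m^{-1/4},\qquad\|\Phi_m\|\le Km^{-3/2},\qquad|v(1-v)\varphi_m'(v)|\le m.$$

**Lemma 2** *(Uniform deviations and pilot). Let $n\ge16$.*

*(a) Consider the functions $f=F(z'(x),\kappa,x,\xi,\delta)$ with $z'\in\mathcal Z$ and $\kappa\in[k_-,k_+]$. Here $F$ is fixed, bounded by $K$, and $K$-Lipschitz in its first two arguments. There is a random $E_n$ with $\|E_n\|_{\rm rms}\le Ks\log(pn)/n$ such that all these functions satisfy*
$$|(P_n-P)f|\le\{E_n\min(Pf^2,P_nf^2)\}^{1/2}+E_n.$$

*(b) Under Assumptions 3.1–3.3 there is an estimator $\hat z\in\mathcal Z$ with $\|P(\hat z-z)^2\|_{\rm rms}\le Ks\log(pn)/n$.*

A *frailty model* consists of a shape in $[k_-,k_+]$, a law $F$ on $[a,b]$ for an unobserved $z$, and a law of $C$ given $z$ satisfying Assumption 3.1. Let $f(\cdot\mid z)$ and $f$ be the conditional and marginal densities of $(\xi,\delta)$, and put $\chi=\int\operatorname{Var}_{z\sim F}\{f(\cdot\mid z)\}/f$. Bounding the variance by the second moment about $f(\cdot\mid a)$ gives
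$$\chi\le K\,F(z\ne a)\quad\text{whenever}\quad cf(\cdot\mid a)\le f(\cdot\mid z)\le Kf(\cdot\mid a).\tag{4}$$

**Lemma 3** *(Hiding a frailty among covariates). Let $H$ be a fixed finite set, and let $p\to\infty$ with $s\le p^\zeta$. For each $h\in H$, take a frailty model with $n\chi_h\le(\frac12-\zeta)s\log p$. There is one law of $x$ and, for each $h$, a prior on $(\beta_0,\beta)$ satisfying Assumption 3.3, with the following property. Use the shape and the censoring law of model $h$. Then the prior mixture of the laws of the sample is within $o(1)$ in total variation of the law under which the $(\xi_i,\delta_i)$ are i.i.d. from $f_h$ and independent of the covariates.*

**Lemma 4** *(Least favorable frailties). Let $\rho\to\infty$, fix $0<\epsilon<1$ and $k_0\in(k_-,k_+)$, and put $m=\lfloor(1-\epsilon)m_*\rfloor$. For each fixed $h\in\mathbb R$ and large $n$, there is a frailty model with shape $k_0\exp(hm/\sqrt{agn})$, random censoring $C\sim\mathrm{Bernoulli}(g)$, and $n\chi_h=o(s\log p)$. Under $h=0$, the log-likelihood ratio of model $h$ for $n$ observations is $hZ_n-h^2/2+o_P(1)$. Here $Z_n$ does not depend on $h$ and converges in law to $N(0,1)$.*

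**Proof of Theorem 2.** We take $m_0$ large and $c_0$ small, which also forces $n$ to be large.

*Step 1: localization.* For $t\le1$ we have $zt^k/(1+z)\le1-e^{-zt^k}\le zt^k$. By Cauchy–Schwarz, $E[wz/(1+z)]\ge\mu/(1+M)$ and $\mu\le M$. Hence
$$gn\mu t^k/(1+M)\le EN_w(t)\le n\mu t^k.$$
Since $n\mu t_0^k\ge n^{1/4}$, Chernoff's bound places $N_w(t_0)$ and $N_w(1)$ within a factor two of their means, except with probability $K\exp(-cn^{1/4})$. In that case $k\in I$. Moreover, every $\kappa\in I$ can be written as $ke^{-\theta}$ with $|\theta|\le\theta_n:=K/\log n\le1/4$.

We use the inequality of Bitouzé et al. (1999). If a lifetime with distribution function $F$ is censored by an independent variable with survival function $S$, the Kaplan–Meier estimator satisfies
$$P\big(\sqrt n\sup_tS(t)|\hat F(t)-F(t)|>y\big)\le2.5\exp(-2y^2+Ky),\qquad y>0.\tag{5}$$
Apply it with $C$ as the lifetime. Then $d_n=\sup_{t\le1}|G/\hat G-1|$ has $\|d_n\|_{\rm rms}\le Kn^{-1/2}$, and $d_n\le n^{-1/4}$ except with probability $K\exp(-c\sqrt n)$.

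The loss is bounded, so the exceptional events contribute at most $K\eta m/\sqrt{\mu n}$ to the root mean squared error. We work outside them.

*Step 2: the mean.* For $\kappa=ke^{-\theta}$ let
$$\psi_\theta=w\delta\,\varphi_m(\xi^\kappa)\exp(\hat z\xi^\kappa)/G(\xi),\qquad\Psi(\theta)=E\psi_\theta.$$
With $r=e^\theta$, the variable $v=T^\kappa$ has conditional density $rzv^{r-1}\exp(-zv^r)$. Thus
$$\Psi(\theta)=E\big[wz\langle\varphi_m,h_\theta\rangle\big],\qquad h_\theta(v)=rv^{r-1}\exp(\hat zv-zv^r).$$
On $\{w=1\}$ we have $h_0=e^{dv}$ with $d=\hat z-z\le b$. Subtracting the Taylor polynomial of degree $m-1$ and using Lemma 1 gives
$$|\Psi(0)|\le e^b\mu B_m.\tag{6}$$

Next, $\partial_\theta h_\theta|_{\theta=0}=1+\log v+R(v)$, where
$$R(v)=(e^{dv}-1)(1+\log v)-zve^{dv}\log v.$$
Since $|d|ve^{dv}\le K$, we have $|R'(v)|\le K(1+z)(1+|\log v|)$. The function $\Phi_m$ vanishes at both endpoints, so
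$$|\langle\varphi_m,R\rangle|=|\langle\Phi_m,R'\rangle|\le K(1+z)m^{-3/2}.$$
Also $|\partial_\theta^2h_\theta|\le Kv^{r-1}(1+|\log v|)^2$ uniformly in $z$, because $y^je^{-y}$ is bounded for $y\ge0$ and $j\le2$. This bound has $L^2$ norm at most $K$. For $|\theta|\le\theta_n$ it follows that
$$\Psi'(\theta)\ge\frac\mu m-K\mu(m^{-3/2}+\theta_n)\ge(1-K\eta)\frac\mu m,\qquad K\eta\le\tfrac12.\tag{7}$$

*Step 3: fluctuations.* Put $Z(\theta)=(P_n-P)\psi_\theta$. Since $e^{2bv}\le1+e^{2b}v$, Lemma 1 gives
$$nEZ(0)^2\le E\psi_0^2\le\frac\mu g\int_0^1\varphi_m^2e^{2bv}\le\frac\mu g\Big(1+\frac Km\Big).\tag{8}$$
It also gives $E|\psi_0|\le K\mu m^{-1/4}$.

We have $\partial_\theta v=-v\log v$, and Lemma 1 yields $|v\log v\,\varphi_m'(v)|\le m(1+|\log v|)$. Together with $\|\varphi_m\|=1$, this gives $E|\partial_\theta\psi_\theta|^j\le K\mu m^j$ for $j=1,2$. By Minkowski's integral inequality,
$$\Big\|\sup_{|\theta|\le\theta_n}|Z(\theta)-Z(0)|\Big\|_{\rm rms}\le K\theta_nm\sqrt{\mu/n}\le K\eta\sqrt{\mu/n}.\tag{9}$$

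The same bounds show that $U=\sup_{|\theta|\le\theta_n}|\psi_\theta|$ has $EU\le K\mu\eta$ and $EU^2\le K\mu$. The error caused by estimating $G$ therefore satisfies
$$\sup_{|\theta|\le\theta_n}|\Psi_n(ke^{-\theta})-P_n\psi_\theta|\le d_nEU+n^{-1/4}|(P_n-P)U|,\tag{10}$$
and the right side has root mean square at most $K\eta\sqrt{\mu/n}$.

*Step 4: conclusion.* The continuous function $\Psi_n$ either vanishes somewhere on $I$ or has constant sign there. In both cases $\Psi_n(\hat k)$ lies between $0$ and $\Psi_n(k)$, so $|\Psi_n(\hat k)-\Psi_n(k)|\le|\Psi_n(k)|$. With $\hat\theta=\log(k/\hat k)=\log(\hat\sigma/\sigma)$, we obtain
$$|\Psi(\hat\theta)-\Psi(0)|\le|\Psi(0)|+|Z(0)|+\sup_\theta|Z(\theta)-Z(0)|+3\sup_\theta|\Psi_n(ke^{-\theta})-P_n\psi_\theta|.$$
The claim now follows from (6)–(10). $\square$

**Proof of Theorem 1.** Separating the cases $p\ge n^{1/4}$ and $p<n^{1/4}$ shows that $s\log(pn)\le K(s\log p+\sqrt n)$. Hence
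$$\min\{s\log(pn)/n,\,1\}\le Ke_n,\qquad e_n=(1+\rho)/\sqrt n.$$

*Upper bound for random censoring.* Compute the pilot of Lemma 2(b) from $\lceil n/(m_*+1)\rceil$ observations, and compute (2) from the rest. Then $w\equiv1$, $\mu\ge a$, and we may take $M=e^b$. Over the pilot sample,
$$\|B_m\|_{\rm rms}\le Kb^mm_*e_n/m!.$$
Let $m$ be the least integer $m\ge m_0$ with
$$m!\ge b^mm_*^2(1+\rho).\tag{11}$$
Then $m=O(\log n/\log\log n)$, and Theorem 2 gives
$$\|\log(\hat\sigma/\sigma)\|_{\rm rms}\le\Big(1+K\eta+\frac K{m_*}\Big)\frac m{\sqrt{agn}}.$$
If $\rho$ is bounded, so is $m$. If $\rho\to\infty$, Stirling's formula gives $m\sim m_*$, and $\eta\to0$.

*Lower bound for random censoring.* If $\rho$ is bounded, the regular one-parameter submodel $z\equiv a$, $C\equiv1$ gives $\mathcal R_{\rm dep}\ge\mathcal R_{\rm ran}\ge c/n$.

Let $\rho\to\infty$, which forces $p\to\infty$. Fix a prior $(\pi_h)$ on a finite set $H\subset\mathbb R$, and apply Lemma 3 to the models of Lemma 4. Any $\hat\sigma$ defines an estimator
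$$\hat h=-\frac{\sqrt{agn}}m\log(k_0\hat\sigma).$$
Projecting $\hat h$ onto the convex hull of $H$ makes its squared loss bounded and does not increase it. By Lemma 3, its average risk is at least the Bayes risk in the frailty experiment, minus $o(1)$.

That Bayes risk equals $E_0\min_y\sum_h\pi_h\Lambda_h(y-h)^2$, where the $\Lambda_h$ are the likelihood ratios. The integrand is a nonnegative continuous function of $(\Lambda_h)$. By Lemma 4 and Fatou's lemma, the lower limit of the Bayes risk is at least the Bayes risk for one observation from $N(h,1)$. Finitely supported priors bring the latter arbitrarily close to $1$ (see Bickel, 1981). Thus
$$\liminf\, agn\,\mathcal R_{\rm ran}/m_*^2\ge(1-\epsilon)^2 .$$
Letting $\epsilon\to0$ proves (i).

*Upper bound for dependent censoring.* Use half of the sample for the pilot of Lemma 2(b) and half for (3). Fix $t$ and consider the feasible weights $\omega_i^\circ=1/P(\xi_i\ge t\mid x_i)$. The functions
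$$f=(\omega^\circ Y(t)-1)(z'/\hat z-1)$$
have $Pf=0$ and $P_nf^2\le KP_n(z'-\hat z)^2$. Lemma 2(a), applied conditionally on the pilot, gives
$$0\le D_t(\omega(t))\le D_t(\omega^\circ)\le KE_n+|P_n(\omega^\circ Y(t)-1)|.$$
Since also $D_t\le K$, we get $\|D_t(\omega(t))\|_{\rm rms}\le Ke_n$ for every $t$.

The weights depend only on the pilot, the covariates and the current risk set, so they are predictable. Consequently $\hat A(t)$ is the sum of its compensator and a martingale of variance at most $Kt^k/n$. Put $c_n=P_n(z/\hat z)\in[a/b,b/a]$. Since $z\in\mathcal Z$, the compensator differs from $c_nt^k$ by at most
$$t^kP_n(z-\hat z)^2+\int_0^tD_u(\omega(u))\,ku^{k-1}du.$$
For $t\in\{t_1,1\}$ we have $t^k\ge1/(2+\rho)$, and therefore
$$\|\hat A(t)/(c_nt^k)-1\|_{\rm rms}\le K\{e_n+(nt^k)^{-1/2}\}\le Ke_n.$$

The weights $\omega_i/\hat z_i$ lie between positive constants. Chernoff's bound for the event counts shows that both ratios $\hat A(t)/(c_nt^k)$ exceed some $c>0$, except with probability $K\exp(-c\sqrt n)$. Using $|\log y|\le K|y-1|$ for $y\ge c$, we conclude that
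$$\|\hat k-k\|_{\rm rms}\le Ke_n/\log(2+\rho).$$
This also covers bounded $\rho$.

*Lower bound for dependent censoring.* Let $\rho\to\infty$. Fix $k_0\in(k_-,k_+)$ and use the time scale $u=t^{k_0}$. For small constants $\Delta\le(b-a)/2$, $c_1\le1/4$ and $c_2\le\Delta/(4b)$, define
$$q=\frac{c_1\rho}{\sqrt n},\qquad\theta=\frac{c_2q}{\log\rho},\qquad u_0=\rho^{-2},$$
$$\lambda(u)=(a+\Delta q)\max(u,u_0)^{-\theta},\qquad\pi(u)=\frac{\lambda(u)-a}\Delta.$$
The function $\pi$ is nonincreasing, with $\pi(1)=q$ and $\pi(0)\le q(1+4c_2b/\Delta)\le2q$. Put $d=-(\operatorname{logit}\pi)'-\Delta$. Then $\int_0^1|d|\le\Delta+8c_2b/\Delta$. Choose $\Delta$ and then $c_2$ so that this is at most $\min\{1,\frac13\log(1/g)\}$.

Model 1 has shape $k_0$. Its frailty is $a+\Delta$ with probability $\pi(0)$, and $a$ otherwise. The respective censoring hazards on $(0,1)$ are $2|d|+d$ and $2|d|$, so Assumption 3.1 holds. Among subjects at risk, the log-odds of the larger frailty has derivative $-\Delta-d=(\operatorname{logit}\pi)'$. Its proportion at time $u$ is therefore $\pi(u)$. Hence the observed failure hazard is $\lambda$ and the observed censoring hazard is $2|d|+\pi d$.

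Model 2 has shape $k_0(1-\theta)$, constant frailty $(a+\Delta q)/(1-\theta)$, and censoring hazard $2|d|+\pi d$. It is admissible for large $n$. Its failure hazard $(a+\Delta q)u^{-\theta}$ equals $\lambda$ on $[u_0,1]$. The Kullback–Leibler divergence between the two samples is thus at most
$$n\lambda(0)u_0\int_0^1(y^{-\theta}-1+\theta\log y)\,dy=\frac{n\lambda(0)u_0\theta^2}{1-\theta}\le\frac K{\log^2\rho}\to0.$$

In Model 1 the two conditional densities are within constant factors of each other, so (4) gives $\chi\le Kq$, with $K$ independent of $c_1$. In Model 2, $\chi=0$. Lemma 3 therefore applies if $c_1$ is small. It yields two mixtures of admissible laws at total variation distance $o(1)$, whose values of $\log\sigma$ differ by at least $\theta$. Le Cam's two-point bound gives $\mathcal R_{\rm dep}\ge c\theta^2$, which proves (ii). $\square$

### 3.2 Consequences

Throughout this subsection, censoring is random and Assumptions 3.1 and 3.2 hold. The first corollary shows that the scale can indeed be learned before the biomarkers.

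**Corollary 1** *(No sparsity). Suppose $a\le z\le b$, with $p$ and $\beta$ otherwise unrestricted. Take $\hat z\equiv0$, $M=e^b$, and the least $m\ge m_0$ with $m!\ge b^m\sqrt n\log n$. Then, uniformly,*
$$E\log^2(\hat\sigma/\sigma)\le\frac{1+o(1)}{4agn}\Big(\frac{\log n}{\log\log n}\Big)^2.$$
*Among all estimators, including those that use the covariates, this rate is minimax if $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. The constant is minimax if $p\ge n^2$.*

**Proof.** Apply Theorem 2 with $B_m\le b^m/m!$ and $m\sim\log n/(2\log\log n)$. For the lower bounds, apply Theorem 1(i) with $s=\lfloor p^\zeta\rfloor$ and let $\zeta$ approach $1/2$. $\square$

The next corollary allows unbounded predictors, including Gaussian ones. Its second part is a fixed-order statement of the kind studied by Bonhomme et al. (2024).

**Corollary 2** *(Sub-Gaussian designs). Suppose $E\exp(y^\top x)\le\exp(\|y\|_2^2)$ for all $y$, and that $|\gamma_0|+\|\gamma\|_2$ is bounded. Fix $0<\epsilon<1/2$. The following hold uniformly in $p$.*

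*(a) An estimator that ignores the covariates has risk $O(n^{-1+\epsilon})$.*

*(b) Given an independent estimate of $(\gamma_0,\gamma)$ with Euclidean error at most $n^{-\epsilon}$, the estimator (2) with suitable fixed $b,M,m$ has conditional risk $O(1/n)$.*

**Proof.** Every moment of $z$ is bounded, $Ez$ is bounded below, and $P(T>1)\ge e^{-Ez}$.

For (a), censor the data at $\tau=n^{-\epsilon/k_+}$, rescale time by $\tau$, and take $\hat z\equiv0$. This replaces $z$ by $\tau^kz$. Then $1/\mu=O(n^\epsilon)$ and $B_m=O(n^{-\epsilon mk_-/k_+})$. Apply Theorem 2 with a large fixed $m$.

For (b), let $\hat z$ be the plug-in pilot. Since $E[z1\{\hat z>b\}]\le E[z\hat z]/b$, a large fixed $b$ keeps $\mu$ bounded below. The inequality $|z-\hat z|\le(z+\hat z)|\log(z/\hat z)|$ and Hölder's inequality give $B_m=O(n^{-\epsilon m})$. Take $m\ge\max\{m_0,1/(2\epsilon)\}$. $\square$

**Corollary 3** *(Hazard ratio). Add $\alpha A$ to $\log T$, where $A$ is an observed Bernoulli$(1/2)$ treatment independent of $(x,\varepsilon,C)$, and $\alpha\in[0,1]$ is unknown. Let Assumption 3.3 hold in the control arm, with $s\le p^\zeta$. Then the minimax mean squared error for the conditional log hazard ratio $-\alpha/\sigma$ is of order $m_*^2/n$.*

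**Proof.** The marginal survival functions of the two arms satisfy $S_1(1)=S_0(e^{-\alpha})$. The derivative of $y\mapsto S_0(e^{-y})$ on $[0,1]$ is at least $ak_-e^{-k_+-b}$. By (5), a minimizer of $|\hat S_0(e^{-y})-\hat S_1(1)|$, formed from Kaplan–Meier estimates, estimates $\alpha$ with risk $O(1/n)$. Multiply it by the estimate of $-k$ from the control arm and use Theorem 1.

For the lower bound, fix $\alpha=1$. In the submodels used to bound $\mathcal R_{\rm ran}$ from below, $C\in\{0,1\}$ is observed. A two-arm sample can then be generated from a control sample by multiplying the times of treated subjects by $e$ and censoring again. Estimating $-\alpha/\sigma$ is thus at least as hard as estimating $k$ in those submodels. $\square$

## 4 Numerical implementation

Corollary 1 supplies a valid first step for a two-step fit under random censoring. Let $\mathcal P$ be any convex penalty, for example the sum of a lasso and a Laplacian term.

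**Algorithm 1.**

1. Compute $\hat G$ and the interval (1), with $\hat z\equiv0$.
2. Solve the one-dimensional problem (2), with $m$ as in Corollary 1.
3. Set $\kappa=\hat k$. Writing $\ell_i=\gamma_0+x_i^\top\gamma$, minimize
$$\frac1n\sum_i(\xi_i^\kappa e^{\ell_i}-\delta_i\ell_i)+\mathcal P(\gamma)\quad\text{subject to }\log a\le\ell_i\le\log b.$$
4. Return $\hat\sigma=1/\hat k$ and $\hat\beta=-\hat\sigma\hat\gamma$.

By the three-term recurrence for $L_j$, each evaluation of $\Psi_n$ costs $O(nm)$ operations, whatever $p$ is. Step 3 is convex. Its output is close to the fit that would be obtained with $\sigma$ known.

**Proposition 1.** *Let $\ell_i(\kappa)$ be fitted values from Step 3. If $\kappa\ge3k/4$, then*
$$\frac1n\sum_i\xi_i^k\{\ell_i(\kappa)-\ell_i(k)\}^2\le\Big(\frac{2b}a\Big)^2\Big(\frac\kappa k-1\Big)^2.$$

**Proof.** Put $d_i=\ell_i(\kappa)-\ell_i(k)$. Adding the two optimality conditions gives
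$$\sum_i\big(\xi_i^\kappa e^{\ell_i(\kappa)}-\xi_i^ke^{\ell_i(k)}\big)d_i\le0 .$$
Hence $a\sum_i\xi_i^kd_i^2\le b\sum_i|\xi_i^\kappa-\xi_i^k||d_i|$. For $0<\xi\le1$,
$$|\xi^\kappa-\xi^k|\le|\kappa-k|\,|\log\xi|\,\xi^{3k/4}\le2|\kappa/k-1|\,\xi^{k/2}.$$
Cauchy–Schwarz completes the proof. $\square$

## 5 Conclusions

We have found the minimax risk for the scale of a censored high-dimensional Weibull AFT model, at every sparsity level $s\le p^\zeta$. Over arbitrary designs, root-$n$ estimation is possible exactly when $s\log p=O(\sqrt n)$. Beyond that point the loss is logarithmic under random censoring and polynomial under covariate-dependent censoring.

The results have some limits. The estimators that use $\mathcal Z$ need to know $s$ and involve a search over supports, although Algorithm 1 needs neither. The exact constant is approached slowly, and we have not studied numerical performance. Adaptation to $s$, and the corresponding theory for log-logistic and gamma AFT models, are left open.

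## Appendix *(Proofs of technical lemmas)*

**Proof of Lemma 1.** We use $|L_j|\le1$, $\|L_j\|^2=1/(2j+1)$ and, for $j\ge1$, the classical identities
$$\{v(1-v)L_j'\}'=-j(j+1)L_j,\qquad\int_0^vL_j=\frac{L_{j-1}-L_{j+1}}{2(2j+1)}.$$
Integration by parts in the first gives $\langle\log,L_j\rangle=-1/\{j(j+1)\}$. In the orthonormal basis $l_j=\sqrt{2j+1}\,L_j$, therefore,
$$\varphi_m=-\sum_{j\ge m}c_jl_j,\qquad c_j=\frac{m\sqrt{2j+1}}{j(j+1)}.$$
Since $c_j^2=m^2\{j^{-2}-(j+1)^{-2}\}$, we have $\|\varphi_m\|=1$. The orthogonality is immediate. It gives $\langle\varphi_m,\log\rangle=1/m$, because $\log v-\varphi_m/m$ is a polynomial of degree less than $m$.

The recurrence $(1-2v)l_j=A_{j+1}l_{j+1}+A_jl_{j-1}$ has $A_j=j/\sqrt{4j^2-1}\ge1/2$. As $c_j$ decreases,
$$1-2\int_0^1v\varphi_m^2=2\sum_{j\ge m}A_{j+1}c_jc_{j+1}\ge1-c_m^2\ge1-\frac2m.$$
Splitting $\int|\varphi_m|$ at $m^{-1/2}$ and applying Cauchy–Schwarz to each part then gives the bound $2m^{-1/4}$.

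Next,
$$\Phi_m=-\frac m2\sum_{j\ge m}\frac{L_{j-1}-L_{j+1}}{j(j+1)}.$$
The coefficients of $L_{m-1}$ and $L_m$ are $O(1/m)$, and that of $L_j$ is $O(m/j^3)$ for $j>m$. Hence $\|\Phi_m\|^2\le Km^{-3}$. Finally, the two identities give
$$\frac{v(1-v)\varphi_m'}m=1-v-\frac12\sum_{j=1}^{m-1}(L_{j-1}-L_{j+1})=\frac{L_{m-1}+L_m}2.\qquad\square$$

**Proof of Lemma 2.** (a) We use Theorem 6 of Maurer and Pontil (2009). For a class of $[0,1]$-valued functions, let $\mathcal N$ be its largest sup-norm covering number at radius $1/n$ on $2n$ points, and put $\Gamma=\log(10\mathcal N)+y$. With probability at least $1-e^{-y}$, every member satisfies
$$Pf-P_nf\le\sqrt{18V_n(f)\Gamma/n}+15\Gamma/(n-1),$$
where $V_n$ is the sample variance.

Fix $2n$ points and a support of size $s$. Consider the hyperplanes $\gamma_0'+x_i^\top\gamma'=\log u$, with $u$ in a grid of $[a,b]$ of mesh $c/n$. They divide $\mathbb R^{s+1}$ into at most $(Kn^2)^{s+1}$ cells, and each $z'(x_i)$ varies by at most $c/n$ on each cell. There are at most $p^s$ supports, and $Kn$ grid points suffice for $\kappa$. So $\log\mathcal N\le Ks\log(pn)$ for the rescaled classes $\pm f$ and $\pm f^2$.

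With $t=K\{s\log(pn)+y\}/n$, we conclude that with probability at least $1-e^{-y}$,
$$\max\{|(P_n-P)f|,\,|(P_n-P)f^2|\}\le\sqrt{tP_nf^2}+t\quad\text{for all }f.$$
The bound for $f^2$ implies $P_nf^2\le2Pf^2+3t$. Let $E_n$ be the least number for which the inequality in (a) holds. Then $P(E_n>Kt)\le e^{-y}$, and integrating over $y$ proves (a).

(b) Write $\lambda'=z'(x)\kappa t^{\kappa-1}$, and let $\lambda$ be the true hazard. Choose $(\hat z,\hat\kappa)\in\mathcal Z\times[k_-,k_+]$ to minimize, within $1/n$, the empirical mean of the usual least-squares contrast
$$\int_{1/2}^1\lambda'^2Y\,dt-2\int_{1/2}^1\lambda'\,dN.$$
Let $f$ be this contrast minus its value at $\lambda$, and let $d^2=E\int_{1/2}^1(\lambda'-\lambda)^2dt$. Then
$$Pf=E\int_{1/2}^1(\lambda'-\lambda)^2Y\,dt\ge ge^{-b}d^2,\qquad Pf^2\le Kd^2.$$
At the minimizer $P_nf\le1/n$, so part (a) gives $d^2\le K(E_n+1/n)$.

On $[1/2,1]$ all these hazards lie between positive constants, and the functions $1$ and $\log t$ are linearly independent. Hence
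$$\int_{1/2}^1(\lambda'-\lambda)^2dt\ge c\Big\{\log^2\frac{z'\kappa}{zk}+(\kappa-k)^2\Big\}\ge c(z'-z)^2.$$
Thus $P(\hat z-z)^2\le K(E_n+1/n)$. $\square$

**Proof of Lemma 3.** Let $N=\lfloor p/(s|H|)\rfloor$. Index coordinates by triples $(l,h,j)$ with $l\le s$, $h\in H$ and $j\le N$, and set any remaining coordinates to zero. For each subject, independently draw $J$ uniformly from $\{1,\dots,s\}$ and $z_{hj}\sim F_h$ for all $h,j$. With $\nu_h=\int\log z\,dF_h$, put
$$x_{(l,h,j)}=1\{J=l\}(\log z_{hj}-\nu_h).$$
These covariates are bounded and uncorrelated.

Under hypothesis $h$, draw $j_1,\dots,j_s$ independently and uniformly from $\{1,\dots,N\}$. Set $\gamma_0=\nu_h$ and $\gamma_{(l,h,j_l)}=1$ for each $l$, with all other coefficients zero. Then $\gamma$ is $s$-sparse and $z(x)=z_{hj_J}\in[a,b]$.

Reveal $J$ and all the $z_{hj}$, which can only increase total variation. Relative to the law with independent outcomes, one subject has likelihood ratio $f_h(\xi,\delta\mid z_{hj_J})/f_h(\xi,\delta)$. Take two independent draws $(j_l)$ and $(j_l')$ from the prior. The mean of the product of their ratios is $1+\chi_hO/s$, where $O=\#\{l:j_l=j_l'\}\sim\mathrm{Bin}(s,1/N)$. The second moment of the mixture likelihood ratio is therefore
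$$E(1+\chi_hO/s)^n\le\big(1+e^{n\chi_h/s}/N\big)^s\le\exp\big(2|H|p^{\zeta-1/2}\big)\to1.$$
So the chi-square divergence tends to zero, and with it the total variation distance. $\square$

**Proof of Lemma 4.** *Construction.* Set
$$q=\frac\rho{m_*^2\sqrt n},\qquad\Delta=\frac1{m\log m},\qquad\theta=\frac{hm}{\sqrt{agn}},\qquad v(u)=\frac{1-e^{-\Delta u}}{1-e^{-\Delta}}.$$
The function $Q(v)=v\log v-\Phi_m(v)/m$ is a polynomial of degree $m$ with $Q(0)=Q(1)=0$. The absolute values of its coefficients sum to at most $6^m$, because those of $L_j$ sum to $L_j(-1)\le6^j$. Expanding in powers of $e^{-\Delta u}$ gives
$$ae^{-au}Q(v(u))=\int e^{-zu}\,d\nu(z)$$
for a nonzero signed measure $\nu$ on $\{a+j\Delta:0\le j\le m\}$. This set lies in $[a,b]$ for large $n$. The total mass of $\nu$ is zero, and its total variation satisfies
$$\|\nu\|\le a(24/\Delta)^m=\exp\{(1+o(1))m\log m\}=\rho^{1-\epsilon+o(1)}.$$
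Thus $|\theta|\,\|\nu\|=o(q)$. For large $n$,
$$F_h=(1-q)\,\mathrm{Dirac}_a+q\,|\nu|/\|\nu\|+\theta\nu$$
is a probability law on $[a,b]$ with $F_h(z\ne a)\le q$.

When $C=0$ the observation is uninformative. Given $C=1$ and $z$, the variable $u=\xi^{k_0}$ has density
$$f_{\theta,z}(u)=ze^\theta u^{e^\theta-1}\exp(-zu^{e^\theta})\quad(u<1),\qquad f_{\theta,z}(1)=e^{-z},$$
with respect to Lebesgue measure plus a unit mass at $1$. The ratios $f_{\theta,z}/f_{\theta,a}$ lie between positive constants. By (4), $n\chi_h\le Knq\le Ks\log p/m_*^2=o(s\log p)$.

*Score.* Write $f_h=\int f_{\theta,z}\,dF_h$. Near $\theta=0$, the map $\theta\mapsto f_{\theta,z}$ has two bounded derivatives in $L^2$, uniformly in $z\in[a,b]$. Hence, in $L^2$,
$$f_h-f_0=\theta\Big\{\partial_\theta f_{\theta,a}\big|_{\theta=0}+\int f_{0,z}\,d\nu\Big\}+O(\theta^2+|\theta|q).$$
The remainder is $o(n^{-1/2})$, since $q\le m_*^{-2}$ and $m\le\log n$ for large $n$.

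The term in braces vanishes at the atom $u=1$, because $Q(1)=0$. On $(0,1)$ it equals
$$\frac d{du}\Big[ae^{-au}\{u\log u-Q(v)\}\Big]=\frac d{du}\Big[ae^{-au}\Big\{\frac{\Phi_m(v)}m+R(u)\Big\}\Big],$$
where $v=v(u)$ and $R(u)=u\log u-v\log v$. Both $v'$ and $v/u$ are $1+O(\Delta)$ uniformly, so $\|R\|+\|R'\|=O(\Delta)=o(1/m)$. By Lemma 1, the last display is $ae^{-au}\varphi_m(v)/m+o(1/m)$ in $L^2$.

Also $f_0=f_{0,a}(1+O(q))$ uniformly. Therefore the likelihood ratio $1+W$ of one observation satisfies
$$\sqrt n\,W=hS_n+o(1)\ \text{ in }L^2(P_0),\qquad S_n=\frac{\delta\,\varphi_m(v(u))}{\sqrt{ag}}.$$

*Local asymptotic normality.* Since $E_0W=0$, we have $E_0S_n\to0$. Since $\int v\varphi_m^2\le1/m$ and $u\le v(u)$,
$$E_0S_n^2=(1+o(1))\int_0^1\varphi_m(v)^2e^{-au(v)}\,dv\to1.$$
The bound $|\varphi_m(v)|\le m(|\log v|+2m)$ gives $E_0S_n^4\le Km^8=o(n)$. By Lyapunov's theorem, $Z_n=n^{-1/2}\sum_i(S_{n,i}-E_0S_n)$ converges in law to $N(0,1)$. The same moment bounds give
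$$\sum_iW_i=hZ_n+o_P(1),\qquad\sum_iW_i^2=h^2+o_P(1),\qquad\max_i|W_i|=o_P(1).$$
Expanding $\sum_i\log(1+W_i)$ to second order completes the proof. $\square$
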